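# A short convergence proof for the fourth and sixth order families of Hueso, Martínez and Teruel for nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the local fourth order convergence of the Jarratt-type family of Hueso, Martínez and Teruel, with its error equation. The proof covers every value of the parameter and any number of unknowns, for a five times differentiable system with nonsingular Jacobian at the root. It leaves the error of Newton's step unexpanded, so that the main cancellation becomes a difference of squares. The same formulas give order six for the three-step family, once an interchange of arguments in the printed weight of its last step is corrected. For systems, the sixth order error equation contains a term that is absent in the scalar case.

**keywords:** Nonlinear systems, Jarratt-type methods, convergence order, error equation.

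## 1 Introduction

Many high order methods for a nonlinear system $F(x)=0$ descend from Jarratt's scheme [1], which reaches order four with one value of $F$ and two of $F'$. Generalizing a method of Sharma, Guha and Sharma [2], Hueso, Martínez and Teruel [3] obtained a one-parameter fourth order family of this kind and a two-parameter sixth order extension. Their proofs develop every intermediate quantity in powers of the error, treating the derivatives of $F$ as scalars, and then solve equations for the parameters.

These methods were later studied in Banach spaces in [4]-[6]. According to their abstracts, those works obtain the orders from assumptions on the first three derivatives, and add error estimates [4] or a semilocal analysis [6]. Another approach works with the residual at the new iterate. It is represented by integrals for Jarratt's method in [7], and expanded about the current iterate in [8, 9], where order conditions are expressed through the first coefficients of the weights.

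In this work we obtain both orders and both error equations from two Taylor formulas, (8) and (9) below. They are written in terms of the current error $e$ and the error $d$ of Newton's step. Subtracting one from the other gives order four, essentially because $e^2-(e-d)(e+d)=d^2$. We need only the leading terms of $d$ and of $I-F'(x)^{-1}F'(y)$ as functions of $e$, and the fourth order proof does not involve the new residual at all.

Two ingredients are borrowed. Expanding the weights in a single small matrix is a standard device, used for example in [9]. The matrix $\frac12(3F'(y)-F'(x))$ in the sixth order proof is Jarratt's denominator, which serves as an approximate Jacobian in [10].

Section 2 contains the methods, the two theorems and their proofs. Section 3 gives examples explaining the two points where our sixth order statement differs from the one printed in [3]. Conclusions are drawn in section 4.

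## 2 The two families of iterative methods

Let $F:D\subset\mathbb R^m\to\mathbb R^m$ with $D$ open, and write $\Gamma_x=F'(x)^{-1}$ and $H(x,y)=\Gamma_xF'(y)$. The two-step family of [3] is $x_{n+1}=z_n$, where

$$y_n=x_n-\tfrac23\,\Gamma_{x_n}F(x_n),\tag{1}$$

$$G_s=s_1I+s_2H(y_n,x_n)+s_3H(x_n,y_n)+s_4H(y_n,x_n)^2,\tag{2}$$

$$z_n=x_n-G_s\,\Gamma_{x_n}F(x_n).\tag{3}$$

At a root $\alpha$ with nonsingular Jacobian we put $c_k=F^{(k)}(\alpha)/k!$ and $C_k=c_1^{-1}c_k$. Each $C_k$ is a symmetric $k$-linear map, so its arguments can be written as a product and multiplied out as commutative polynomials. For instance, $C_2(v-w)(v+w)=C_2v^2-C_2w^2$. When one argument is missing, as in $C_2v$ or $C_3v^2$, the result is a matrix. These matrices are not assumed to commute.

As usual, local order $p$ means that, for $x_0$ close enough to $\alpha$, the iterates are well defined, converge to $\alpha$, and their errors $e_n=x_n-\alpha$ satisfy $e_{n+1}=O(\|e_n\|^p)$.

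**Theorem 1** *Let $F$ be five times Fréchet differentiable near a root $\alpha$, with $F'(\alpha)$ nonsingular. For any $s_2\in\mathbb R$, take*

$$s_1=\frac{5-8s_2}{8},\qquad s_3=\frac{s_2}{3},\qquad s_4=\frac{9-8s_2}{24}.\tag{4}$$

*Then the method $x_{n+1}=z_n$ given by (1)-(3) has local order 4, and $e_{n+1}=E(e_n)+O(\|e_n\|^5)$, where*

$$E(e)=C_2(Le,Le)+\lambda L^3e-C_3(e,e,Le)+\tfrac19C_4e^4,\qquad L=C_2e,\quad\lambda=\frac{64s_2+36}{81}.\tag{5}$$

*For $m=1$ this is the error equation of [3, Theorem 1]:*

$$e_{n+1}=\frac{(64s_2+117)c_2^3-81c_1c_2c_3+9c_1^2c_4}{81c_1^3}\,e_n^4+O(e_n^5).\tag{6}$$

**Proof:** Replacing $F$ by $c_1^{-1}F$ does not change the iterates, so we may suppose that $F'(\alpha)=I$. Taylor's formula then reads

$$\begin{aligned}F(\alpha+h)&=h+C_2h^2+C_3h^3+C_4h^4+O(\|h\|^5),\\ F'(\alpha+h)&=I+2C_2h+3C_3h^2+4C_4h^3+O(\|h\|^4).\end{aligned}\tag{7}$$

Consider one iteration from a point $x=\alpha+e$ near $\alpha$. We drop the index $n$, abbreviate $O(\|e\|^k)$ to $O_k$, and set

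$$A=F'(x),\qquad d=e-A^{-1}F(x),\qquad H=A^{-1}F'(y),\qquad T=\tfrac34(I-H).$$

Here $A=I+O_1$ is invertible, and $d$ is the error of Newton's step. By (7),

$$Ad=Ae-F(x)=C_2e^2+2C_3e^3+3C_4e^4+O_5,\tag{8}$$

so that $d=Le+O_3$. The vector $\eta=y-\alpha=\frac13(e+2d)$ satisfies

$$e-\eta=\tfrac23(e-d),\qquad e+\eta=\tfrac23(2e+d),\qquad \eta=\tfrac13e+O_2.$$

Therefore (7) also gives

$$AT=\tfrac34\big(F'(x)-F'(y)\big)=C_2(e-d)+C_3(e-d)(2e+d)+\tfrac{26}{9}C_4e^3+O_4.\tag{9}$$

In particular $T=L+O_2$, and so $H$ and $F'(y)$ are invertible.

Apply (9) to the vector $e+d$ and subtract the result from (8). Since $(e-d)(e+d)=e^2-d^2$ and $d=O_2$, what remains is

$$A\big(d-T(e+d)\big)=C_2d^2-C_3e^2d+\tfrac19C_4e^4+O_5.\tag{10}$$

The weight is a function of the single matrix $T$. Indeed, $H(y,x)=H^{-1}$ and $H=I-\frac43T$, so (4) and the binomial series for $H^{-2}$ give

$$G_s=\tfrac58I+\tfrac38H^{-2}+\tfrac{s_2}{3}H^{-2}(H-I)^3=I+T+2T^2+(4-\lambda)T^3+O_4.$$

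Thus $(I-2T)G_s=I-T-\lambda T^3+O_4$. As $z-\alpha=e-G_s(e-d)$, it follows that

$$(I-2T)(z-\alpha)=d-T(e+d)+\lambda T^3e+O_5.\tag{11}$$

The right-hand sides of (10) and (11) are $O_4$, and the matrices $A$ and $I-2T$ are $I+O_1$. Both matrices can therefore be removed at the cost of $O_5$. Substituting $d=Le+O_3$ in the right-hand side of (10), and $T^3e=L^3e+O_5$ in (11), we obtain

$$z-\alpha=E(e)+O_5.\tag{12}$$

Hence there are $M,r>0$ such that the step is defined and $\|z-\alpha\|\le M\|e\|^4$ whenever $\|e\|\le r$. If we reduce $r$ until $Mr^3\le\frac12$, the iterates stay in this ball and converge to $\alpha$. For $m=1$, the first two terms of (5) add up to $(1+\lambda)C_2^3e^4$, which gives (6). $\square$

The three-step family follows (1)-(3) with

$$x_{n+1}=z_n-G_t\,\Gamma_{y_n}F(z_n),\tag{13}$$

$$G_t=t_1I+t_2H(y_n,x_n)+t_3H(x_n,y_n)+t_4H(y_n,x_n)^2.\tag{14}$$

The weight (14) has the same form as (2). In formula (15) of [3] the two arguments of $H$ are interchanged. We show in section 3 that this is a misprint, which would lower the order to five.

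**Theorem 2** *Under the hypotheses of Theorem 1, for any $(s_2,t_1)\in\mathbb R^2$ take*

$$t_2=-\frac{3+8t_1}{8},\qquad t_3=\frac{15-8t_1}{24},\qquad t_4=\frac{9+4t_1}{12}.\tag{15}$$

*Then the method given by (1)-(4) and (13)-(14) has local order 6 and, with $L=C_2e_n$,*

$$e_{n+1}=\Big[\,2\big(C_2(Le_n)-L^2\big)-C_3e_n^2\,\Big]E(e_n)+O(\|e_n\|^7).\tag{16}$$

*For $m=1$ this is the error equation of [3, Theorem 2]:*

$$e_{n+1}=-\frac{(64s_2+117)c_2^3-81c_1c_2c_3+9c_1^2c_4}{81c_1^4}\,c_3\,e_n^6+O(e_n^7).\tag{17}$$

**Proof:** We keep the notation of the previous proof and put $W=G_t\Gamma_y=G_tH^{-1}A^{-1}$. By (7) and (12), $F(z)=z-\alpha+O_8$, so

$$e_{n+1}=(I-W)(z-\alpha)+O_8.\tag{18}$$

The values (15) satisfy

$$t_1+t_2+t_3+t_4=1,\qquad t_1+2t_2+3t_4=\tfrac32,\qquad t_1+3t_2+6t_4=\tfrac{27}{8}.\tag{19}$$

Since $H^{-k}=I+\frac43kT+\frac{16}{9}\binom{k+1}{2}T^2+O_3$, we get

$$WA=t_3I+t_1H^{-1}+t_2H^{-2}+t_4H^{-3}=I+2T+6T^2+O_3.$$

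Let $P=A(I-2T)=\frac12(3F'(y)-F'(x))$. The last formula gives $WP=I+2L^2+O_3$, while (7) and (9) give

$$P=A-2AT=I+2C_2d-C_3e^2+O_3.\tag{20}$$

Subtracting, and using $P^{-1}=I+O_2$ and $d=Le+O_3$, we find

$$I-W=(P-WP)P^{-1}=2\big(C_2(Le)-L^2\big)-C_3e^2+O_3.$$

Together with (12) and (18), this proves (16), and convergence follows as before. For $m=1$ one has $C_2(Le)=L^2$, which gives (17). $\square$

**Remark.** Neither proof uses finite dimension, so both theorems hold in Banach spaces when $F'(\alpha)$ has a bounded inverse. For the orders alone, it suffices that $F'''$ exist and be Lipschitz near $\alpha$. In that case (7)-(9) hold with the $C_4$ terms deleted and the remainders lowered by one order. Then $d-T(e+d)=O_4$, and (11) gives $z-\alpha=O_4$. Formula (20) is unchanged, so $I-W=O_2$, and (18) gives order six.

## 3 Examples

**The printed weight.** Suppose that the arguments of $H$ in (14) are interchanged, as in formula (15) of [3], with the same values of the parameters. Since $t_1+2t_3-t_4=\frac12$, we now have

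$$WA=t_2I+t_1H^{-1}+t_3H^{-2}+t_4H=I+\tfrac23T+O_2.$$

Then $WP=I-\frac43L+O_2$, and (18) and (20) give

$$e_{n+1}=\tfrac43\,L\,E(e)+O_6.$$

The order is thus exactly five for every scalar equation for which $c_2$ and the constant in (6) are nonzero.

On the other hand, conditions $C8$ and $C11$ in the proof in [3] are together equivalent to the first two relations in (19), and the error constant found there is the one in (17). The computations of [3] therefore correspond to the weight (14).

**A quadratic system.** Formula (17) has the factor $c_3$, so a literal extension to systems would predict order at least seven for every quadratic $F$. Consider, however,

$$F(\xi_1,\xi_2,\xi_3)=\big(\xi_1,\ \ \xi_2+\xi_1^2,\ \ \xi_3+\xi_2^2+2\xi_2\xi_3\big),\qquad\alpha=0.$$

Here $F'(\alpha)=I$, $C_3=C_4=0$ and

$$C_2(v,w)=(0,\ v_1w_1,\ v_2w_2+v_2w_3+v_3w_2).$$

For $e=(\varepsilon,0,0)$ we find $Le=(0,\varepsilon^2,0)$, $L^2=0$ and $E(e)=(0,0,\varepsilon^4)$. By (16), the error after one iteration is

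$$(0,0,2\varepsilon^6)+O(\varepsilon^7)$$

for all $s_2$ and $t_1$. So the term $C_2(Le)-L^2$ cannot be omitted from (16). The example also shows that the first two terms of (5), which merge into a multiple of $c_2^3$ in the scalar case, are different for systems.

## 4 Conclusions

The fourth order of the family of [3] comes from the single subtraction (10), and the free parameter enters the leading error only through the term $\lambda T^3e$ in (11). With the corrected weight (14), formula (9) also shows that the matrix used in the third step agrees with $F'(\alpha)^{-1}$ up to terms of second order in the error, which adds two to the order. The argument gives the error equations in any dimension and recovers those of [3] for one unknown.
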